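# Non-Positional Strategies Are Unavoidable in Cost-Preserving Provenance for Büchi Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grädel, Lücking and Naaf showed that the fixed-point formula for the winning region of a Büchi game, evaluated in absorptive polynomials, is a sum over all absorption-dominant winning strategies. We ask whether another formula could give the same cost information with substantially fewer or simpler strategies. In the worst case, it cannot.

For a game with $n\ge2$ positions and $m$ edges, we prove that the polynomial has at most $2^{nm}$ monomials, each realised by a strategy with at most $m$ memory states. Conversely, for large $n$ and $n\le m\le n^2$, we construct games with $O(n)$ positions, $O(m)$ edges and only $2^{O(n)}$ positional strategies that have the following property. Every polynomial with the correct tropical values and a circuit of size at most $2^{n/(50\log n)}$ contains $2^{\Omega(nm)}$ monomials of absorption-dominant strategies, each requiring memory $\Omega(m)$. This applies to every LFP-formula that agrees with the standard one in the tropical semiring, even with built-in relations. In particular, no LFP-formula defines the sum of the positional winning strategies with their edge multiplicities.

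## 1 Introduction

Büchi games are a basic model for systems that must respond to their environment forever. They are algorithmically convenient because a player who wins can do so with a *positional* strategy, which fixes one move per position. A game with $n$ positions has at most $n^n$ such strategies, and none of them needs memory.

Semiring provenance leads to a larger class of strategies. Grädel, Lücking and Naaf [4] label the edges of a game by indeterminates and evaluate the formula $\mathsf{win}_0(x)$ of least fixed-point logic (LFP) that defines the winning region. By their Sum-of-Strategies Theorem, the monomials of the result describe the *absorption-dominant* winning strategies [5], whose multisets of moves are minimal. The exponents record how often each move occurs in the strategy tree. One can therefore specialise the polynomial to costs in the tropical semiring or to confidence scores in the Viterbi semiring.

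It is noted in [4] that the polynomial can be exponentially large, because there can be exponentially many positional strategies. This does not account for the non-positional monomials. They might be a by-product of the particular formula $\mathsf{win}_0$, and a better formula might produce the same costs from positional strategies alone, or from strategies with little memory. We determine how much can be gained in this way in the worst case.

**Upper bounds.** For a game with $n\ge2$ positions and $m$ edges, the polynomial has at most $2^{nm}$ monomials. Each is realised by a winning strategy with at most $m$ memory states (Theorem 7). Up to equality of edge multiplicities, this replaces the trees of height $n$ used in [4, Corollary 12] by representations of polynomial size.

**Lower bounds for all small circuits.** Both bounds are attained, up to constant factors in the memory and in the exponent, and no subexponential circuit of the following size avoids this. For large $n$ and $n\le m\le n^2$, we give a game with $O(n)$ positions and $O(m)$ edges. Any circuit with at most $2^{n/(50\log n)}$ gates that computes the right costs for this game produces $2^{\Omega(nm)}$ monomials that each require memory $\Omega(m)$ (Theorem 14). The $2^{O(n)}$ positional strategies of the game already determine all of these costs.

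**Consequences for logic.** The lower bound holds for every LFP-formula that agrees with $\mathsf{win}_0$ in the tropical semiring, or in any absorptive, fully-continuous semiring with an element whose powers are all distinct. Arities, alternation depth and built-in relations are unrestricted (Corollary 19). Some such assumption on the semiring is needed (Example 20).

Circuits for provenance were studied by Deutch, Milo, Roy and Tannen [2], and more recently by Fan, Koutris and Roy [3]. Naaf [11] showed that fixed points of polynomial systems over absorptive, fully-continuous semirings need only polynomially many operations. Lower bounds in the tradition of Jerrum and Snir [8, 9] show that certain cost functions have no small circuits. Our cost function does have a small circuit, and the question is which *additional* monomials every small circuit for it must produce.

The closest work in method is that of Hrubeš and Yehudayoff [7], who relate monotone complexity to the number of vertices in planar projections of Newton polytopes and show that small circuits can have exponentially many such vertices. We use that phenomenon in the form of a sawtooth function, as familiar from neural networks [13]. We combine it with a halving argument modelled on Gusfield's bound for parametric shortest paths [6] and on the circuit decomposition of Valiant, Skyum, Berkowitz and Rackoff [14].

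## 2 Büchi Games and Their Polynomials

We follow [4]. A Büchi game $\mathsf G=(V,V_0,V_1,E,F)$ is a finite directed graph whose positions are partitioned between Player 0 and Player 1. Every position $v$ has a non-empty successor set $vE$. Player 0 wins the plays that visit $F$ infinitely often. We fix an initial position $v_0$. Logarithms are binary.

A *strategy* $\mathsf S$ of Player 0 is a subtree of the unravelling from $v_0$. It keeps one successor at each occurrence of a position in $V_0$ and all successors at each occurrence of a position in $V_1$. It is *winning* if Player 0 wins all its plays. The subtree at an occurrence of $v$ is a *substrategy at $v$*.

We write $\#_e(\mathsf S)\in\mathbb N\cup\{\infty\}$ for the number of occurrences of the edge $e$ in $\mathsf S$. The vector of these numbers is the *profile* of $\mathsf S$. A strategy is *absorption-dominant* if its profile is pointwise minimal among the profiles of all strategies from $v_0$.

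**Definition 1.** The *memory* of $\mathsf S$ is the maximum, over all positions $v$, of the number of different substrategies of $\mathsf S$ at $v$.

This is the usual number of memory states, with updates allowed to depend on the edge taken. Indeed, a position and a state determine the substrategy, and conversely one can use numberings of the substrategies as states. Memory 1 means positional.

Let $X=\{X_e\mid e\in E\}$. A monomial $X^a=\prod_e X_e^{a(e)}$ has exponents in $\mathbb N\cup\{\infty\}$, and it *absorbs* $X^{a'}$ if $a\le a'$ pointwise. The semiring $\mathbb S^\infty[X]$ consists of the antichains of monomials, written as sums. Absorbed monomials are deleted after each addition or multiplication. The *infinitary power* $P^\infty$ replaces every non-zero exponent in $P$ by $\infty$. The *value* of a strategy with profile $a$ is $X^a$.

In semiring semantics, $\lor$ and $\exists$ are evaluated as sums, $\land$ and $\forall$ as products, and fixed points are taken in the natural order [1]. An interpretation is *edge-tracking* if it gives arbitrary values to the literals $Euv$ with $uv\in E$, and gives all other literals their truth values $0$ or $1$. The edge-tracking interpretation $\pi_{\mathsf{strat}}$ maps $Euv$ to $X_{uv}$. We also allow *built-in relations*, meaning further relations on $V$ whose literals have Boolean values.

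Every assignment of $X$ into an absorptive, fully-continuous semiring extends to a homomorphism on $\mathbb S^\infty[X]$ that preserves the values of LFP-formulae [1]. We call
$$W_{\mathsf G}=\pi_{\mathsf{strat}}[\![\mathsf{win}_0(v_0)]\!]$$
the *strategy polynomial*. We need only the following facts about it.

**Theorem 2** ([4, Theorem 22 and Proposition 9]). *The monomials of $W_{\mathsf G}$ are the values of the absorption-dominant winning strategies. If a position in $V_0$ occurs infinitely often in such a strategy, then the strategy always makes the same move there.*

Let $\mathrm{Pos}_{\mathsf G}$ be the sum of the values of the positional winning strategies.

**Definition 3.** For $w\in\mathbb N^E$, let $\mathrm{cost}_w(P)$ be the minimum of $w\cdot a$ over the monomials $X^a$ of $P$, where $0\cdot\infty=0$ and $\min\varnothing=\infty$. Two polynomials are *cost-equivalent* if their costs agree for all $w\in\mathbb N^E$.

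Thus $\mathrm{cost}_w$ is evaluation in the tropical semiring.

**Example 4.** Let Player 1 make $n$ consecutive binary choices, with the two branches merging after each. Player 0 then chooses between two winning moves, labelled $x$ and $y$. Tracking only these moves gives $(x+y)^{2^n}$, which has $2^n+1$ monomials. The positional strategies give the cost-equivalent polynomial $x^{2^n}+y^{2^n}$, which is just as easy to compute by repeated squaring. So a large strategy polynomial does not by itself show that its monomials are hard to avoid. ⌟

## 3 Strategies with Little Memory

We describe the finite entries of a profile by linear equations. Such descriptions are standard for dynamic programs [10].

Let $C\subseteq V\setminus\{v_0\}$, and let $\sigma$ fix a move at each position of $C\cap V_0$, such that plays following $\sigma$ cannot leave $C$. Put $J=V\setminus C$, and let $E_J$ be the set of edges with source in $J$.

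**Definition 5.** For $a\in\mathbb N^{E_J}$ and $v\in J$, let $\mathrm{in}(v)$ be the sum of $a(uv)$ over $uv\in E_J$, plus $1$ if $v=v_0$. We call $a$ a *flow* if
$$\sum_{u\in vE}a(vu)=\mathrm{in}(v)\quad(v\in J\cap V_0),\qquad a(vu)=\mathrm{in}(v)\quad(v\in J\cap V_1,\ u\in vE).$$
It is *acyclic* if the edges with $a(e)>0$ form no cycle.

**Proposition 6.** *For every acyclic flow $a$, there is a strategy with memory at most $|E|$ that follows $\sigma$ on $C$ and uses each $e\in E_J$ exactly $a(e)$ times.*

*Proof.* Create nodes $(v,i)$ for $v\in J$ and $1\le i\le\mathrm{in}(v)$, with root $(v_0,1)$. Partition the non-root nodes of $v$ into intervals $\mathrm{In}(e)$ of length $a(e)$, one for each incoming edge $e\in E_J$. If $v\in V_0$, also partition all nodes of $v$ into intervals $\mathrm{Out}(e)$ of length $a(e)$, one for each outgoing edge. If $v\in V_1$, let each $\mathrm{Out}(e)$ consist of all nodes of $v$.

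For an edge $e$ within $J$, connect $\mathrm{Out}(e)$ to $\mathrm{In}(e)$ by the order-preserving bijection. For an edge $e$ from $J$ to $u\in C$, attach to each node of $\mathrm{Out}(e)$ the strategy that follows $\sigma$ from $u$. Every non-root node has exactly one parent, and there are no cycles. We therefore obtain a strategy with the required edge counts.

Call $(v,i)$ a *break* if $(v,i+1)$ exists and has a different substrategy. Call it a *boundary* if $v\in V_0$ and these two nodes lie in different Out-intervals. There are at most $\sum_{v\in V_0}(|vE|-1)\le|E|-1$ boundaries.

If a break $(v,i)$ is not a boundary, then $(v,i)$ and $(v,i+1)$ use the same edges. Along each of these edges, their children are either consecutive nodes or carry the same $\sigma$-strategy. Hence some child of $(v,i)$ is a break. Repeating this, we find a boundary in the subtree of every break.

By acyclicity, different nodes of $v$ have disjoint subtrees. So $v$ has at most $|E|-1$ breaks, and thus at most $|E|$ substrategies. Positions in $C$ have at most one. ∎

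**Theorem 7.** *Let $\mathsf G$ be a Büchi game with $|V|\ge2$. Then $W_{\mathsf G}$ has at most $2^{|V||E|}$ monomials, and each is the value of a winning strategy with memory at most $|E|$.*

*Proof.* Let $\mathsf S$ be absorption-dominant and winning, and let $C$ be the set of positions that occur infinitely often in it. By Theorem 2, $\mathsf S$ follows a fixed choice $\sigma$ on $C$. Every edge it uses from $C$ therefore occurs infinitely often and leads into $C$. If $v_0\in C$, then $\mathsf S$ is positional and all exponents are $0$ or $\infty$. Otherwise its profile restricts to a flow $a$ on $E_J$. We claim that $a$ is acyclic.

No strategy with the profile of $\mathsf S$ has two occurrences of some $v\in J$ on one play. If it did, we could replace the subtree at the upper occurrence by the subtree at the lower one. This decreases a finite edge count and increases no count, contradicting dominance.

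Suppose that $u_0u_1\dots u_r$, with $u_r=u_0$, is a cycle of edges with positive flow. Assume inductively that some strategy with the profile of $\mathsf S$ contains a path labelled $u_0\dots u_i$, where $i<r$, ending in a node $x$. Some occurrence $y$ of $u_i$ has a child labelled $u_{i+1}$. If $y\ne x$, then $x$ and $y$ are incomparable by the previous paragraph, and we exchange their subtrees. This preserves the profile and extends the path. Eventually $u_0$ occurs twice on one play, a contradiction.

Now apply Proposition 6. The resulting strategy enters each position of $C$ from $J$ as often as $\mathsf S$ does, and continues as $\mathsf S$ does. It is therefore winning and has the same profile.

Finally, the occurrences of $v\in J$ are distinct paths from $v_0$ in an acyclic graph, so there are at most $2^{|V|-1}$ of them. Each exponent thus takes one of at most $2^{|V|-1}+2\le2^{|V|}$ values. ∎

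## 4 From Formulae to Circuits

### 4.1 Terminating Games

Our lower bound uses games of a simple form. A game is *terminating* if $F=\{t\}$ for some $t\ne v_0$, the only edge from $t$ is a loop $\ell$, and there is no other cycle. All strategies are then winning and use $\ell$ infinitely often.

We take $C=\{t\}$ and write $E'=E\setminus\{\ell\}$. By Proposition 6, the finite set $\Phi$ of flows is exactly the set of profiles restricted to $E'$.

**Proposition 8.** *Let $\mathsf G$ be terminating.*

1. *There is a strictly positive $w_0\in\mathbb N^{E'}$ such that $w_0\cdot a$ is the same for all $a\in\Phi$. In particular, every strategy is absorption-dominant.*
2. *Every sum of strategy values that includes all positional strategies is cost-equivalent to $W_{\mathsf G}$.*

*Proof.* Choose integers $H(v)$ with $H(t)=0$ and $H(v)>\sum_{u\in vE}H(u)$ for $v\ne t$. Give $vu\in E'$ the weight $H(v)-H(u)$ if $v\in V_0$, and the weight $\big(H(v)-\sum_{u'\in vE}H(u')\big)/|vE|$ if $v\in V_1$. By backward induction, every strategy from $v$ has weight $H(v)$. Clearing denominators gives (1).

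For (2), all strategies have infinite cost if $w(\ell)>0$. Otherwise, backward induction yields a positional strategy of minimal cost. ∎

### 4.2 Circuits

**Definition 9.** A *circuit* is a directed acyclic graph with one output gate. It has input gates labelled by indeterminates, $0$ or $1$, binary gates for $+$ and $\cdot$, and unary gates for the infinitary power. Its *size* is the number of gates. It is *finitary* if it has no infinitary power gates.

For a terminating game, the *finite part* $P^\circ$ of a polynomial $P$ is obtained by substituting $1$ for $X_\ell$ and then deleting all monomials with an infinite exponent.

The map $P\mapsto P^\circ$ preserves sums and products. Moreover, $(P^\infty)^\circ$ is $1$ if $P^\circ=1$, and $0$ otherwise. A circuit for $P$ thus gives a finitary circuit for $P^\circ$ of no greater size. Formulae also give such circuits.

**Proposition 10.** *For every LFP-formula $\psi(x)$ there is a constant $\kappa$ such that, on every terminating game with arbitrary built-in relations, the finite part of $\pi_{\mathsf{strat}}[\![\psi(v_0)]\!]$ has a finitary circuit of size at most $|V|^\kappa$.*

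*Proof.* Let $\pi$ be $\pi_{\mathsf{strat}}$ with $X_\ell$ replaced by $1$. The model-checking game for $\psi(v_0)$ is a parity game with $T=|V|^{O(1)}$ positions, whose terminal positions are literals. Call a strategy of Verifier *valid* if all its infinite plays satisfy the parity condition. Its value is the product of the $\pi$-values of its leaves, counted with multiplicity.

By the strategy characterisation of Dannert, Grädel, Naaf and Tannen [1, Section 6], $\pi[\![\psi(v_0)]\!]$ is the supremum of the values of the valid strategies. In $\mathbb S^\infty[X]$, this is the sum of the maximal ones among these values.

Let $U$ be the set of non-terminal positions that have a valid strategy of value $1$. Modify the game by making them terminal, with value $1$. Every finite strategy of the modified game extends to a valid strategy of the same value. Conversely, consider a valid strategy whose value is a monomial with finite exponents. Only finitely many of its leaves have a value other than $1$, so all sufficiently deep substrategies have value $1$. Cutting each play at its first position in $U$ gives a finite strategy of the modified game whose value absorbs the original one.

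The finite part is therefore the sum of the values of the finite strategies of the modified game. Height at most $T$ suffices, since removing a repetition from a play increases no exponent. The sums over strategies of height at most $i+1$ are obtained from those of height at most $i$ by one sum or product over successors at each position. This gives a circuit of polynomial size. ∎

### 4.3 Exponent Vectors

Each gate $g$ of a finitary circuit *produces* a finite set $A_g\subseteq\mathbb N^{E'}$. An indeterminate produces its unit vector, $1$ produces $\{0\}$, and $0$ produces $\varnothing$. A sum gate produces the union of its input sets. A product gate produces their sumset $A+A'=\{a+a'\mid a\in A,\ a'\in A'\}$. The monomials of the computed polynomial correspond to the minimal vectors produced at the output.

The next step uses the lower envelope construction of Jerrum and Snir [8].

**Proposition 11.** *Let $\mathsf G$ be terminating, let $P$ be cost-equivalent to $W_{\mathsf G}$, and let $P^\circ$ have a finitary circuit of size $s$. Then there is a finitary circuit of size at most $s$ in which every gate produces a non-empty set, and whose output set $A$ satisfies:*

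1. *$A$ and $\Phi$ have the same convex hull;*
2. *every $a\in A$ is a flow, and $X^aX_\ell^\infty$ is a monomial of $P$.*

*Proof.* Let $A'$ be the output set of the given circuit. For strictly positive $w\in\mathbb N^{E'}$, extended by $w(\ell)=0$, cost-equivalence gives
$$\min_{a\in A'}w\cdot a=\min_{a\in\Phi}w\cdot a .$$
Let $A$ be the set of vectors in $A'$ of least $w_0$-weight, with $w_0$ from Proposition 8. Their weight is the common weight of all flows.

For any $w\in\mathbb Z^{E'}$, apply the displayed equation to $w+Kw_0$ with $K$ large. It shows that $w$ has the same minimum on $A$ as on $\Phi$. By scaling and continuity this holds for all real $w$, which proves (1).

Each $a\in A$ therefore satisfies the equations of Definition 5 and is a flow. It is minimal in $A'$ because $w_0$ is strictly positive. So $P$ has a monomial $X^aX_\ell^j$. If $\ell$ costs $1$ and all other edges cost $0$, then $P$ must have infinite cost. Hence $j=\infty$.

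To obtain a circuit for $A$, first eliminate the gates that produce $\varnothing$. Then replace each sum gate whose inputs have different least $w_0$-weights by its lighter input. By induction, every remaining gate produces exactly the lightest vectors of its former set. ∎

## 5 The Lower Bound

### 5.1 The Game

The game has two parts. In the upper part, Player 0 controls how often a position $q$ occurs in the strategy tree. In the lower part, Player 0 has many ways to continue from $q$.

Let $n$ be large and $1\le b\le n$. Put
$$d=2n,\qquad L=\Big\lfloor\frac n{2\log n}\Big\rfloor,\qquad k=\Big\lfloor\frac nL\Big\rfloor,\qquad\beta=kb .$$
These parameters satisfy
$$\beta\ge4,\qquad\beta^L\le2^n,\qquad nb/2\le L\beta\le nb.\tag{1}$$

**Definition 12.** The terminating game $\mathsf G_{n,b}$ is given by the following table, where $x_0=q$ and $y_0=t$.

| Position | Player | Successors |
|---|---|---|
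| $v_0$ | 1 | $x_d,\ y_d$ |
| $x_i\quad(1\le i\le d)$ | 1 | $x_{i-1},\ y_{i-1}$ |
| $y_i\quad(1\le i\le d)$ | 1 | $c_i,\ c_i'$ |
| $c_i,\ c_i'\quad(1\le i\le d)$ | 0 | $x_{i-1},\ y_{i-1}$ |
| $q$ | 1 | $p_1,\dots,p_L$ |
| $p_j\quad(1\le j\le L)$ | 0 | $u_{j,1},\dots,u_{j,k}$ |
| $u_{j,i}\quad(1\le j\le L,\ 1\le i\le k)$ | 0 | $r_1,\dots,r_b$ |
| $r_1,\dots,r_b,\ t$ | 0 | $t$ |

The game has at most $12n$ positions and at most $21nb$ edges.

Let $B_j$ be the set of the $\beta$ edges leaving $u_{j,1},\dots,u_{j,k}$, and let $B=\bigcup_jB_j$.

**Definition 13.** A *selection* is a set $z$ consisting of one edge from each $B_j$. Its characteristic vector is $\chi(z)\in\mathbb R^B$. For $A\subseteq\mathbb N^{E'}$, let $A^z$ be the set of vectors in $A$ that vanish on $B\setminus z$. The *degree* of a vector $a$ is $\deg a=a(qp_1)$.

The strategies from $q$ correspond to the $\beta^L$ selections. In particular, $\mathsf G_{n,b}$ has at most $2^{2d}\beta^L\le2^{5n}$ positional strategies. The degree of a flow counts the occurrences of $q$, and every flow satisfies
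$$\sum_{e\in B_j}a(e)=\deg a\qquad(1\le j\le L).\tag{2}$$

**Theorem 14.** *For all sufficiently large $n$ and all $1\le b\le n$, the following holds. Let $P$ be cost-equivalent to the strategy polynomial of $\mathsf G_{n,b}$, and suppose that $P$ or $P^\circ$ has a circuit of size at most $2^{n/(50\log n)}$. Then $P$ has at least $2^{n^2b/8-1}$ monomials that are values of absorption-dominant winning strategies, but not of any strategy with memory at most $nb/24$.*

For the proof, fix the circuit given by Proposition 11. Let $s$ be its size, $o$ its output gate and $A=A_o$ its output set.

We will show that $A$ contains a translated sumset of many parts of the circuit, each of which can vary the degree widely for many selections. Letting different parts use different selections then gives a large grid of monomials.

### 5.2 A Cost Function with Many Pieces

Let $w^*$ give weight $2^{d-i}$ to the edge $y_ic_i$, for $1\le i\le d$, and weight $0$ to all other edges. For a finite set $A'$ of vectors and a selection $z$, define
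$$f_{A',z}(\lambda)=\min\{\,w^*\cdot a+\lambda\deg a\mid a\in(A')^z\,\}\qquad(\lambda\in\mathbb R).$$
This function is either concave and piecewise affine, or constantly $\infty$. Its number of *pieces* is the least number of affine functions of which it is the minimum, counted as $0$ in the second case. A minimum or a sum of such functions has at most as many pieces as its arguments have in total.

**Proposition 15.** *For every selection $z$, the function $f_{A,z}$ has at least $2^{2n}$ pieces.*

*Proof.* All vectors are non-negative, so Proposition 11(1) implies that $A^z$ and $\Phi^z$ have the same convex hull. Thus $f_{A,z}(\lambda)$ is the least cost of a strategy that uses only the edges of $z$ within $B$, where $qp_1$ costs $\lambda$ and the other edges have their $w^*$-weights.

Let $\xi_i(\lambda)$ and $\eta_i(\lambda)$ be the corresponding least costs from $x_i$ and $y_i$. Then $\xi_0=\lambda$, $\eta_0=0$, and
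$$\xi_i=\xi_{i-1}+\eta_{i-1},\qquad\eta_i=2\min(\xi_{i-1},\eta_{i-1})+2^{d-i}.$$
The difference $\delta_i=\xi_i-\eta_i$ satisfies $\delta_0=\lambda$ and $\delta_i=|\delta_{i-1}|-2^{d-i}$. By induction, $[-2^d,2^d]$ splits into $2^i$ intervals that $\delta_i$ maps affinely onto $[-2^{d-i},2^{d-i}]$, with slopes alternating between $-1$ and $1$.

So $\delta_d$ has at least $2^d-1$ points where it is not differentiable. At each of them, $\xi_d$ or $\eta_d$ is not differentiable. Both functions are concave, so their changes of slope cannot cancel in $f_{A,z}=\xi_d+\eta_d$. ∎

### 5.3 Fragments of a Circuit

A *parse tree* of a gate $g$ is obtained by unfolding the circuit from $g$, keeping one input at each sum node and both inputs at each product node. Its vector counts the indeterminates at its leaves. The set $A_g$ consists of the vectors of these trees.

A *context from $g$ to $h$* is a parse tree of $g$ in which the subtree at one node labelled $h$ is replaced by a hole. Let $A_{g,h}$ be the set of vectors of these contexts. Filling holes shows that
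$$A_{g,h}+A_h\subseteq A_g,\qquad A_{g,h}+A_{h,h'}\subseteq A_{g,h'}.$$
Also, $A_{g,g}=\{0\}$.

A *fragment* $I$ is a gate, or a pair $(g,h)$ with $A_{g,h}\ne\varnothing$. We write $A_I$ for its set of vectors. The number of fragments is $N\le2s^2$.

**Definition 16.** A fragment $I$ is *wide at $z$* if the vectors in $A_I^z$ have at least $2^n$ different degrees. It is *rich* if it is wide at more than $(\beta/2)^L$ selections. The *rank* $\mathrm{rk}(I)$ is the largest $r\ge0$ such that
$$a_0+A_{I_1}+\dots+A_{I_r}\subseteq A_I$$
for some vector $a_0$ and some rich fragments $I_1,\dots,I_r$, not necessarily distinct.

A sumset of $r$ sets with at least two elements each has at least $r+1$ elements. Hence ranks are finite, and fragments with a single vector have rank $0$. Rich fragments have positive rank. Rank is *superadditive*: if the sumset of the sets of several fragments is contained in $A_I$, then their ranks add up to at most $\mathrm{rk}(I)$.

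**Proposition 17.** *Let $\mathrm{rk}(I)\le R$. Every $a\in A_I$ lies in a set $A_{I_1}+\dots+A_{I_5}\subseteq A_I$, where $I_1,\dots,I_5$ are fragments of rank at most $R/2$.*

*Proof.* Shorter sums can be padded with $A_{g,g}$. We may also assume $\mathrm{rk}(I)>R/2$, since otherwise $A_I$ itself will do.

First let $I$ be a gate $g$. In this case three summands suffice. In a parse tree for $a$, choose a lowest node whose gate $h$ has rank greater than $R/2$. It is not an input gate. Its one or two children in the tree have gates $h'$, and possibly $h''$, of rank at most $R/2$. Superadditivity gives $\mathrm{rk}(g,h)<R/2$. The required set is $A_{g,h}+A_{h'}$ or $A_{g,h}+A_{h'}+A_{h''}$.

Now let $I=(g,h)$. In a context for $a$, let $g=g_0,\dots,g_r=h$ be the gates on the path to the hole. Choose the least $i$ with $\mathrm{rk}(g,g_{i+1})>R/2$. Then $\mathrm{rk}(g,g_i)\le R/2$, and superadditivity gives $\mathrm{rk}(g_{i+1},h)<R/2$.

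If $g_i$ is a sum gate, take $A_{g,g_i}+A_{g_{i+1},h}$. If it is a product gate with other input $g'$, then
$$a\in A_{g,g_i}+A_{g'}+A_{g_{i+1},h}\subseteq A_I .$$
This implies $\mathrm{rk}(g')\le R$. Applying the first case to the middle summand leaves at most five summands. ∎

**Proposition 18.** *The output gate has rank at least $n^2$.*

*Proof.* For large $n$, we have $N\le2s^2<2^L$. So there are at most $N(\beta/2)^L<\beta^L$ selections at which some non-rich fragment is wide. Fix a selection $z$ at which only rich fragments are wide.

We show by induction on $j$ that $\mathrm{rk}(I)<2^j$ implies that $f_{A_I,z}$ has at most $2^n(5N^5)^j$ pieces.

For $j=0$, the fragment has rank $0$. It is therefore not rich, and so not wide at $z$. The affine functions defining $f_{A_I,z}$ have fewer than $2^n$ different slopes, which gives the bound.

Now let $\mathrm{rk}(I)<2^{j+1}$. By Proposition 17 with $R=\mathrm{rk}(I)$, the set $A_I$ is a union of at most $N^5$ sumsets, each formed from five fragments of rank less than $2^j$. Since vectors are non-negative, restriction to $z$ commutes with unions and sumsets. Hence $f_{A_I,z}$ is a minimum of at most $N^5$ sums of five functions covered by the induction hypothesis. This completes the induction.

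Suppose that $\mathrm{rk}(o)<n^2$, and take $j=\lceil2\log n\rceil\le3\log n$. Proposition 15 gives $2^{2n}\le2^n(5N^5)^j$. Since $5N^5\le160s^{10}$, we obtain
$$n\le3\log n\cdot(8+10\log s)\le24\log n+\tfrac35n .$$
This is false for large $n$. ∎

### 5.4 Counting Monomials

We twice use a fact from linear algebra: on an affine subspace of dimension $r$, the projection to some $r$ coordinates is injective. The first use adapts an argument of Odlyzko [12].

*Proof of Theorem 14.* Put $D=\lceil L\beta/4\rceil$. By (1), we have $nb/8\le D\le n^2$. Proposition 18 yields rich fragments $I_1,\dots,I_D$ and a vector $a_0$ with
$$a_0+A_{I_1}+\dots+A_{I_D}\subseteq A.\tag{3}$$
Any surplus summands have been removed by adding one of their vectors to $a_0$.

*Independent selections.* Let $Y\subseteq\mathbb R^B$ be a linear subspace of dimension less than $L\beta/4$. Choose a set $B'\subseteq B$ of $\dim Y$ coordinates that determines the vectors of $Y$. On $B'\cap B_j$, a vector $\chi(z)$ is zero or a unit vector. By the inequality of arithmetic and geometric means, the number of selections with $\chi(z)\in Y$ is thus at most
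$$\prod_{j=1}^L\big(|B'\cap B_j|+1\big)\le(\beta/4+1)^L\le(\beta/2)^L .$$
A rich fragment is wide at more selections than this. We can therefore choose $z_1,\dots,z_D$ one after another so that $I_i$ is wide at $z_i$ and the vectors $\chi(z_i)$ are linearly independent.

*The grid.* Let $a,a'\in A_{I_i}^{z_i}$. By (3), their difference is a difference of two flows, so it satisfies (2). It also vanishes on $B\setminus z_i$. Hence
$$(a-a')|_B=(\deg a-\deg a')\,\chi(z_i).$$
Choose $2^n$ vectors of different degrees in each $A_{I_i}^{z_i}$, and let $K_i$ be the set of these degrees. Adding one chosen vector for each $i$ to $a_0$ gives vectors in $A$ whose restrictions to $B$ are
$$a_1+\sum_{i=1}^D\kappa_i\,\chi(z_i)\qquad(\kappa_i\in K_i),\tag{4}$$
for a fixed $a_1\in\mathbb R^B$. By linear independence, these are $2^{nD}$ different points. By Propositions 11 and 8, they give $2^{nD}$ monomials of $P$, each the value of an absorption-dominant winning strategy.

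*Memory.* Let $M=\lfloor D/3\rfloor$. A strategy with memory at most $M$ has at most $M$ substrategies at $q$. Its profile, restricted to $B$, therefore lies in the span of $M$ vectors of the form $\chi(z)$. By (1), there are at most $\beta^{LM}\le2^{nM}$ such spans.

Fix one of them. The tuples $\kappa\in\mathbb R^D$ for which (4) lies in this span form an affine subspace of dimension at most $M$, or the empty set. They are determined by at most $M$ coordinates, so the span contains at most $2^{nM}$ grid points.

Altogether, at most $2^{2nM}\le2^{nD-1}$ grid points come from strategies with memory at most $M$. At least $2^{nD-1}\ge2^{n^2b/8-1}$ points remain, and their monomials require memory greater than $D/3\ge nb/24$. ∎

For given $n\le m\le n^2$, take $b=\lfloor m/n\rfloor$. This gives $2^{\Omega(nm)}$ monomials that each require memory $\Omega(m)$, matching Theorem 7.

The bound on circuit size is also nearly optimal for these games. The positional polynomial of $\mathsf G_{n,b}$ is cost-equivalent to the strategy polynomial, and computing its at most $2^{5n}$ monomials separately takes $2^{O(n)}$ gates.

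### 5.5 Consequences for Formulae

**Corollary 19.** *Let $\mathbb K$ be an absorptive, fully-continuous semiring with an element whose powers are pairwise distinct, such as the tropical or the Viterbi semiring. Let $\psi(x)$ be an LFP-formula, possibly with built-in relations, that agrees with $\mathsf{win}_0(x)$ under all edge-tracking $\mathbb K$-interpretations of finite Büchi games. Then, for all sufficiently large $n$ and all $1\le b\le n$, the polynomial $\pi_{\mathsf{strat}}[\![\psi(v_0)]\!]$ on $\mathsf G_{n,b}$ satisfies the conclusion of Theorem 14.*

*Moreover, no LFP-formula has the value $\mathrm{Pos}_{\mathsf G}$ under $\pi_{\mathsf{strat}}$ on every finite Büchi game. The same holds for sums over any class of winning strategies that contains the positional ones and has memory $o(|E|)$.*

*Proof.* Let $\gamma\in\mathbb K$ have distinct powers. By absorption, they decrease strictly, and both $\gamma^\infty$ and $0$ lie strictly below all of them. Under the assignment $X_e\mapsto\gamma^{w(e)}$, a polynomial $P$ evaluates to $\gamma^{\mathrm{cost}_w(P)}$ if this cost is finite, and to $\gamma^\infty$ or $0$ otherwise.

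Evaluation preserves the values of formulae, so the polynomials of $\psi$ and $\mathsf{win}_0$ are cost-equivalent. By Proposition 10, the finite part of the former has a circuit of size $n^{O(1)}$. Theorem 14 now applies.

The sums in the second statement are cost-equivalent to the strategy polynomial of $\mathsf G_{n,b}$, by Proposition 8(2). If a formula defined them, Proposition 10 and Theorem 14 would give one of their monomials that requires memory greater than $nb/24=\Omega(|E|)$, a contradiction. ∎

The assumption on $\mathbb K$ cannot simply be dropped.

**Example 20.** The formula $[\mathbf{gfp}\,Ry.\ \mathsf{win}_0(y)\land Ry](x)$ has the value $W_{\mathsf G}^\infty$. It agrees with $\mathsf{win}_0$ whenever multiplication is idempotent, for instance in min-max semirings. By positional determinacy, the edges used by a winning strategy include those of a positional winning strategy. Hence $W_{\mathsf G}^\infty$ has at most one monomial for each positional winning strategy. This formula avoids the non-positional monomials by discarding multiplicities, and its costs are always $0$ or $\infty$. ⌟

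## 6 Conclusion

Among LFP-formulae that compute the correct costs, $\mathsf{win}_0$ is worst-case optimal in two respects. For $n\le m\le n^2$, every such formula produces $2^{\Omega(nm)}$ monomials on some game with $O(n)$ positions and $O(m)$ edges, and these monomials require memory $\Omega(m)$. The formula $\mathsf{win}_0$ stays within $2^{O(nm)}$ monomials and memory $O(m)$. Both lower bounds already hold for games whose only cycle is a loop at the target.

Two questions remain. Theorem 14 covers circuits of size up to $2^{\Theta(n/\log n)}$, whereas size $2^{O(n)}$ suffices for the positional polynomial of our games, and we do not know where the transition occurs. Our proof also relies on exact costs. It would be interesting to know how many non-positional monomials can be avoided if costs need only be approximated.
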